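\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\PD}{\mathcal{PD}_\epsilon}
\newcommand{\LO}{\mathrm{LO}(d,\epsilon)}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\poly}{poly}

\title{Tight Accuracy Exponents for a Class of Tomography-Based Quantum Interior Point Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many Quantum Interior Point Methods (QIPMs) prepare the Newton direction as a quantum state and read it by tomography. Wu, Yang and Terlaky preconditioned such a method and obtained a query bound proportional to $\epsilon^{-6}$ for accuracy $\epsilon$. We determine how far this exponent can be lowered within a class of methods. They stay in the wide neighborhood of the central path and form each dual step, through a well-conditioned linear map, from at most $R\le\frac12\log_2(1/\epsilon)$ vectors read in the current iteration by rotation-invariant tomography. We construct linear optimization problems with $\cO(\log(1/\epsilon))$ variables and bounded integer data on which every such method makes $\tilde\Omega(\epsilon^{-1/R})$ calls to its linear solver, even if the solver is exact. If the primal step is recovered using a fixed basis, as in their method, the bound becomes $\tilde\Omega(\epsilon^{-2/R})$. A solver that accesses the constraint matrix only through a block-encoding needs $\tilde\Omega(1/\epsilon)$ queries per call in the worst case. All these bounds are attained up to polylogarithmic factors. Thus, with one readout, a fixed basis and such a solver, the exponent $6$ can be lowered to $3$ and no further.
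\end{abstract}

\section{Introduction}

A Linear Optimization (LO) problem asks for the minimum of a linear function over a polyhedron. Since the work of Karmarkar \cite{Kar}, Interior Point Methods (IPMs) have been the standard polynomial-time algorithms for it \cite{Wri}. Primal-dual IPMs take damped Newton steps inside a neighborhood of the central path while the duality measure $\mu$ decreases. Infeasible IPMs \cite{KMM} reduce the residuals of the equality constraints at the same time.

The main expense of an iteration is the Newton system. It is common to solve for the dual direction only and to recover the primal direction by substitution. If the dual direction is inexact, the recovered direction violates the primal equations. The violation can be removed by adjusting the variables of a basis \cite{MO,AG}.

Quantum IPMs (QIPMs) \cite{KP} solve the Newton system with a Quantum Linear System Algorithm (QLSA) and read the solution with a quantum tomography algorithm (QTA). Mohammadisiahroudi, Fakhimi and Terlaky \cite{MFT} gave an inexact infeasible QIPM (II-QIPM) whose basis is fixed in advance. Wu, Yang and Terlaky \cite{WYT} added the preconditioner of Chai and Toh \cite{CT}, which reduces the condition number from $\cO(\mu^{-2})$ to $\cO(\mu^{-1})$. Their query bound is proportional to $\epsilon^{-6}$. A factor $\epsilon^{-4}$ counts the calls that the QTA makes to the solver, and a factor $\epsilon^{-2}$ is the cost of one call. Other QIPMs read the primal and dual directions together \cite{MFWT}, or read several vectors per iteration and combine them by iterative refinement \cite{MWACT,Rev}.

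Several limitations of these components are known. Reading one $N$-dimensional state to accuracy $\delta$ takes $\tilde\Theta(N/\delta)$ calls \cite{vACGN}. Multiplying separate block-encodings of a matrix and a preconditioner does not improve the effective condition number \cite{PGO,NLA}. For particular QIPMs, Dalzell et al.\ \cite{DCS} measured the required tomography accuracy numerically, and Binkowski \cite{Bin} derived running time lower bounds on benchmark problems. These results do not determine the accuracy that an IPM needs. A method might compensate for rough directions by rescaling them, discarding some of them, or taking many short steps. We are not aware of an earlier lower bound for a whole run that allows these responses.

In this work, we prove such a bound and show that it is tight. Our model, Definition~\ref{def:method}, restricts a method in three ways. Its path stays in the wide neighborhood, its QTA is rotation-invariant, and each dual step is a well-conditioned linear image of a combination of at most $R$ vectors read in that iteration. The states to be read, the accuracies and the step lengths are arbitrary. For $R\le\frac12\log_2(1/\epsilon)$, the optimal dependence on $\epsilon$ is as follows, up to polylogarithmic factors.
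\begin{center}
\begin{tabular}{lcc}
\toprule
 & solver calls & block-encoding queries\\
\midrule
bound stated in \cite{WYT} ($R=1$, fixed basis) & $\epsilon^{-4}$ & $\epsilon^{-6}$\\
optimum with a fixed basis & $\epsilon^{-2/R}$ & $\epsilon^{-1-2/R}$\\
optimum with any primal update & $\epsilon^{-1/R}$ & $\epsilon^{-1-1/R}$\\
\bottomrule
\end{tabular}
\end{center}
The last column assumes a black-box solver, charged at its worst-case cost (Definition~\ref{def:solver}). The lower bounds on solver calls are the main contribution. They hold for an exact solver, so no left preconditioner affects them. They also show that iterative refinement is an optimal use of $R$ readouts. The hard problems satisfy all assumptions of \cite{WYT}, and every other parameter in the bound of \cite{WYT} is polylogarithmic on them. In addition, a fixed basis forces $\Omega(\epsilon^{-1/R})$ calls from a dual feasible start on \emph{every} nondegenerate problem whose optimal basis has at least $R+6$ columns outside the fixed one.

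\section{Preliminaries}
This section fixes notation, recalls the IPM used in \cite{MFT,WYT}, and defines the class of QIPMs that we study.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $e$ for the all-ones vector, and $e_i$ for a coordinate vector. Singular values are denoted by $\sigma_1\ge\sigma_2\ge\cdots$. For a matrix $W$ of rank $m$, we set $\kappa(W)=\sigma_1(W)/\sigma_m(W)$. The columns of $A$ indexed by $J$ form $A_J$. Constants in $\cO$ and $\Omega$ may depend on the parameters $\gamma_1,\beta_1,\beta_2,\eta$ below. A tilde hides factors that are polylogarithmic in $1/\epsilon$ and in the problem parameters.

\subsection{Inexact Infeasible IPMs}
Let $A\in\R^{m\times n}$ have rank $m$. We consider the pair
\[
\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.
\]
The following conditions are imposed in \cite{WYT}.
\begin{assumption}\label{ass}
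The data are integers. There is a feasible point with $(x,s)>0$. A basis $B$ with $\kappa(A_B)\le\kappa(A)$ is given.
\end{assumption}
We denote the complement of $B$ by $\bar B$. For $z=(x,y,s)$, let $\mu=x^Ts/n$, $r_p=b-Ax$ and $r_d=c-A^Ty-s$. Given $0<\gamma_1<1\le\gamma_2$, the neighborhood and the target set are
\begin{align*}
\cN&=\{z:\ (x,s)\ge0,\ x_is_i\ge\gamma_1\mu\text{ for all }i,\ \|(r_p,r_d)\|\le\gamma_2\mu\},\\
\PD&=\{z:\ \mu\le\epsilon,\ \|(r_p,r_d)\|\le\epsilon\}.
\end{align*}
Every point of $\cN\setminus\PD$ has $\mu>\epsilon/\gamma_2$. Put $X=\diag(x)$, $S=\diag(s)$, $D=X^{-1}S$ and $M=AD^{-1}A^T$. The Newton system is
\begin{equation}\label{NS}\tag{NS}
K\Delta z=h,\qquad K=\begin{bmatrix}A&0&0\\0&A^T&I\\S&0&X\end{bmatrix}.
\end{equation}
The Newton direction corresponds to $h=(r_p,r_d,r_c)$, where $r_c=\beta_1\mu e-XSe$. The II-QIPM computes an approximate $\Delta y$ and completes it by
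\begin{gather}
\Delta s=r_d-A^T\Delta y,\qquad \Delta x_B=A_B^{-1}(r_p-A_{\bar B}\Delta x_{\bar B}),\label{eq:feas}\\
\Delta x_{\bar B}=\big(S^{-1}(r_c-X\Delta s)\big)_{\bar B}.\label{eq:elim}
\end{gather}
By \eqref{eq:feas}, only the third block of \eqref{NS} has a residual. We call a direction \emph{acceptable} if it satisfies \eqref{eq:feas} and $\|S\Delta x+X\Delta s-r_c\|_\infty\le\eta\mu$.

The \emph{line search} takes the longest step in $[0,1]$ such that, for every $\alpha$ up to that length, $z+\alpha\Delta z$ lies in $\cN$ and has duality measure at most $(1-\alpha(1-\beta_2))\mu$. The \emph{standard start} is $z^0=(\omega^*e,0,\omega^*e)$ with $\gamma_2=\max\{1,\|(r_p^0,r_d^0)\|/\mu^0\}$, where $\omega^*$ is the largest entry of any optimal $(x,s)$. We omit the exit that reports infeasibility, since our problems are feasible. For the upper bounds we assume, as in \cite{IY}, that
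\begin{equation}\label{eq:par}
0<(1+\gamma_1)\eta<(1-\gamma_1)\beta_1,\qquad \beta_1+\eta<\beta_2<1.
\end{equation}

\subsection{Tomography-Based QIPMs}
A \emph{preparation} of a unit vector $u\in\R^N$ is a unitary that maps $|0\rangle$ to $|u\rangle=\sum_{i=1}^Nu_i|i\rangle$, with any ancillas returned to zero. A QTA makes at most $T$ \emph{calls} to a preparation or its inverse, possibly controlled. It outputs a unit vector $v\in\R^N$, called the \emph{readout}. We count at least $N$ calls per readout, so $T\ge N$. The QTA of \cite{vACGN} achieves $\|v-u\|\le\delta$ with $\tilde\cO(N/\delta)$ calls, with logarithmic dependence on the failure probability.

\begin{definition}
A QTA is \emph{isotropic} if the law of its readout depends on the preparation only through $u$, and replacing $u$ by $Ou$, for any orthogonal $O$, replaces the law of $v$ by that of $Ov$.
\end{definition}

Every QTA can be made isotropic with the same accuracy and twice as many calls. Indeed, one controlled call prepares $(|0\rangle-|u\rangle)/\sqrt2$. Hence two calls implement the reflection
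\begin{equation}\label{eq:refl}
V_u=I-(|0\rangle-|u\rangle)(\langle0|-\langle u|),
\end{equation}
which is a preparation that depends only on $u$. Draw a Haar-random orthogonal $O$, run the QTA on $V_{Ou}=(1\oplus O)V_u(1\oplus O^T)$, and multiply its output by $O^T$. Consequently, an analysis that uses only the accuracy guarantee of its QTA, such as that of \cite{WYT}, also applies to an isotropic QTA.

\begin{definition}\label{def:method}
Fix $R\ge1$, $N\ge m$ and $\bar\kappa\ge1$. An \emph{$R$-readout method} generates $z^0,z^1,\dots$ and terminates at the first iterate in $\PD$. It obeys the following rules.
\begin{enumerate}
\item Each segment $[z^k,z^{k+1}]$ lies in $\cN$.
\item Iteration $k$ first chooses $W_k\in\R^{m\times N}$ of rank $m$ with $\kappa(W_k)\le\bar\kappa$. It then takes at most $R$ readouts, one after another. For each of them it chooses a unit vector $u$, a budget $T$ and an isotropic QTA.
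\item The dual step $p^k=y^{k+1}-y^k$ equals $W_kw^k$ for some $w^k$ in the span of these readouts.
\end{enumerate}
All choices may depend on the problem data and on the entire past. The method is \emph{fixed-basis} if, in each iteration, there are real numbers $\alpha,\beta$ such that
\begin{equation}\label{eq:fb}
\begin{aligned}
s^{k+1}-s^k&=\alpha r_d^k-A^Tp^k,\\
s_j^k(x_j^{k+1}-x_j^k)+x_j^k(s_j^{k+1}-s_j^k)&=\alpha(\beta\mu^k-x_j^ks_j^k)\qquad(j\in\bar B).
\end{aligned}
\end{equation}
\end{definition}

Any step along a direction given by \eqref{eq:feas}--\eqref{eq:elim} satisfies \eqref{eq:fb}. With an isotropic QTA, the method of \cite{WYT} is therefore a fixed-basis method with $R=1$ and $W_k=I$. A left preconditioner does not change the state that is read, while a right preconditioner is a choice of $W_k$. Reading primal and dual directions together corresponds to a coordinate projection $W_k$. Rule 3 permits rescaling, iterative refinement, and exact optimization over the span of the readouts.

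In a QIPM, each call runs a linear solver. We measure its cost in queries to a \emph{block-encoding} of $A$, that is, a unitary with upper left block $A/\alpha_A$ \cite{GSLW}. We take $\alpha_A=2\|A\|_F$.

\begin{definition}\label{def:solver}
Fix $(x,s)>0$ and a set of coordinates of $\Delta z$ that includes $\Delta y$. A \emph{black-box solver of cost $Q$} provides, for every $h$, a circuit with at most $Q$ queries to a block-encoding or its inverse, possibly controlled. Its output is within $1/10$ of the normalized restriction of $K^{-1}h$ to these coordinates, whenever that restriction is nonzero. The same circuit must be correct for every real $A'$ with $\|A'-A\|\le\sigma_m(A)/2$, given any unitary with upper left block $A'/\alpha_A$. Each call is charged $Q$ queries.
\end{definition}

Such a solver may use any preconditioner assembled from block-encodings of $A$, of its column submatrices and of diagonal matrices. We also allow a solver to append a prescribed number to the vector before normalizing; our lower bound takes this number to be zero.

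For the upper bounds we use the QLSA of \cite{CGJ}. Given a block-encoding of a nonsingular matrix with normalization $a$ and a bound $a'$ on the norm of its inverse, it prepares the solution state with $\tilde\cO(aa')$ queries. Its cost is polylogarithmic in the reciprocal of its error, so we make that error negligible and treat the preparation as exact.

\section{Limits of Preconditioned Quantum Interior Point Methods}
We first construct problems on which the dual iterate must travel far, using steps that lie very close to known subspaces. We then show that readouts rarely produce such steps. Next we analyze the linear solver and give a matching method. The complexity results come last.

\subsection{A Family of Hard LO Problems}
Let $d\ge16$ be an integer and let
\begin{equation}\label{eq:range}
2^{-d}\le\epsilon\le c_0d^{-11},
\end{equation}
where $c_0>0$ is a sufficiently small constant depending on $\gamma_1$. Put
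\[
n=3d+4,\qquad m=2d+2,\qquad \Lambda=\frac{\gamma_1}{20n},\qquad \bar\mu=\frac{36\epsilon}{\Lambda^3},\qquad \bar\zeta=n\bar\mu .
\]
Then $\bar\zeta=\cO(n^4\epsilon)$, and $\bar\zeta\le\Lambda/2$ when $c_0$ is small. Let $\tau=2^{-\ell}$ be the power of two with
\[
2n\epsilon/\Lambda\le\tau<4n\epsilon/\Lambda .
\]
By \eqref{eq:range}, $1\le\ell\le d$. Label the variables $a_i,\bar a_i,g_i$ for $1\le i\le d$, and $+,-,f,\bar f$. The problem $\LO$ is
\begin{align*}
\min\quad&\textstyle\sum_{i=1}^dx_{\bar a_i}+x_++x_-\\
\text{s.t.}\quad&x_{a_i}+x_{\bar a_i}=1\quad(1\le i\le d),\\
&2x_{g_1}=3,\qquad 2x_{g_i}-x_{g_{i-1}}=1\quad(2\le i\le d),\\
&x_+-x_--x_{g_\ell}=-1,\tag{$\star$}\\
&x_f+12x_{\bar f}=12,\qquad x\ge0 .
\end{align*}
The rows are ordered as written, and $\star$ is the index of the marked row. The basis $B$ consists of all $\bar a_i$, all $g_i$, $+$ and $f$. Feasibility forces $x_{g_i}=1+2^{-i}$, and hence $x_+-x_-=\tau$.

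\begin{lemma}\label{lem:data}
Problem $\LO$ satisfies Assumption~\ref{ass}, with $\|A\|\le13$, $\|A_B^{-1}\|\le2$ and $\omega^*=12$. The standard start has $\gamma_2\le n$. All iterates generated from it by the line search, along directions satisfying \eqref{eq:feas}, have $\|(x,s)\|_\infty\le576n$.
\end{lemma}
\begin{proof}
Let $L$ be the $d\times d$ matrix of the constraints in the second line. It is $2I$ minus a shift, so its singular values lie in $[1,3]$. The matrix $A_B$ is the direct sum of an identity and
\[
\begin{bmatrix}L&0\\-e_\ell^T&1\end{bmatrix},\qquad\text{whose inverse is}\qquad\begin{bmatrix}L^{-1}&0\\e_\ell^TL^{-1}&1\end{bmatrix}.
\]
Thus $\|A_B\|\le4$ and $\|A_B^{-1}\|\le2$. The matrix $A$ is block diagonal, with $\|A\|=\sqrt{145}$ and $\sigma_m(A)\le\sqrt2$. So $\kappa(A)>8\ge\kappa(A_B)$.

A primal feasible point is given by $\hat x_{a_i}=\hat x_{\bar a_i}=\hat x_{\bar f}=1/2$ and $\hat x_-=1$. For a dual feasible point, let $\hat y$ equal $-1$ on the first $d$ rows and the last row, $-L^{-T}e$ on the rows of $L$, and $0$ on row $\star$. All entries of $(\hat x,\hat s)$ lie in $[1/2,12]$.

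The optimal solutions have $x_{a_i}=1$, $x_+=\tau$, $x_-=0$ and any $x_f\in[0,12]$. Their nonzero dual slacks are $s_{\bar a_i}=1$ and $s_-=2$. Hence $\omega^*=12$ and $\mu^0=144$. Each initial residual entry is at most $144$ in absolute value, so $\gamma_2\le\sqrt{n+m}\le n$.

An iterate $z$ has $\mu\le144$ and residuals $t(r_p^0,r_d^0)$ for some $t\in[0,1]$. The point $z'=(1-t)\hat z+tz^0$ has the same residuals, so $(x-x')^T(s-s')=0$. The entries of $(x',s')$ lie in $[1/2,12]$. Therefore $\frac12\|(x,s)\|_1\le x^Ts+x'^Ts'\le288n$.
\end{proof}

From now on, whenever we consider $\LO$, we assume $\gamma_2\le n$.

\begin{lemma}\label{lem:local}
Let $z\in\cN$ and suppose $\zeta=n\mu\le1/20$. Then $\|s\|_\infty\le3$, and:
\begin{enumerate}
\item[(i)] $|x_{a_i}-1|\le3\zeta$, $s_{a_i}\le2\zeta$, $x_{\bar a_i}\le2\zeta$ and $s_{\bar a_i}\ge1/2$;
\item[(ii)] $\tau-2\zeta\le x_+\le\tau+4\zeta$ and $x_-\le4\zeta$;
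\item[(iii)] $x_f,x_{\bar f}\le13$ and $s_f,s_{\bar f}\le25\zeta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every product $x_js_j$ and the absolute value of every residual entry are at most $\zeta$.

(i) We have $|s_{\bar a_i}-s_{a_i}-1|\le2\zeta$. This gives, in turn, $s_{\bar a_i}\ge1/2$, $x_{\bar a_i}\le2\zeta$, $|x_{a_i}-1|\le3\zeta$, $s_{a_i}\le2\zeta$ and $s_{\bar a_i}\le1+4\zeta$.

(ii) Induction on $i$ gives $|x_{g_i}-1-2^{-i}|\le\zeta$. So $s_{g_i}\le2\zeta$ and $|x_+-x_--\tau|\le2\zeta$. Also $|s_++s_--2|\le2\zeta$. Thus one of $s_+,s_-$ is at least $1/2$, and $\min\{x_+,x_-\}\le2\zeta$. The claimed bounds follow.

(iii) We have $|x_f+12x_{\bar f}-12|\le\zeta$ and $|s_{\bar f}-12s_f|\le13\zeta$. The first inequality bounds $x_f$ and $x_{\bar f}$, and implies $x_f\ge1$ or $x_{\bar f}\ge1/2$. Hence $s_f\le\zeta$ or $s_{\bar f}\le2\zeta$, and the second inequality bounds the other slack.

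These estimates also bound every entry of $s$ by $3$.
\end{proof}

Consider a terminating run with $\mu^0\ge1$. Let $k_0$ be the smallest index such that $\mu^k\le\bar\mu$ for all $k\ge k_0$. The next lemma shows that the dual iterate still has far to go at that time.

\begin{lemma}\label{lem:travel}
We have $\sum_{k\ge k_0}\|p^k\|\ge\Lambda$.
\end{lemma}
\begin{proof}
A point of $\cN$ with $\tau/n\le\mu\le\bar\mu$ has $x_+\le5n\mu$ by Lemma~\ref{lem:local}. It therefore has $s_+\ge\gamma_1/(5n)=4\Lambda$.

We claim that $s_+^{k_0}\ge3\Lambda$. This is clear if $\mu^{k_0}\ge\tau/n$. Otherwise, the segment $[z^{k_0-1},z^{k_0}]$ contains a point $z'$ with duality measure $\bar\mu$. It also contains a point $z''=tz'+(1-t)z^{k_0}$, with $t\in[0,1]$, whose duality measure is $\tau/n$. Nonnegativity gives $t^2\bar\mu\le\tau/n<4\epsilon/\Lambda$, so $t\le\Lambda/3$. Then $4\Lambda\le s''_+\le3t+s_+^{k_0}$, which proves the claim.

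The last iterate has $n\mu\le n\epsilon\le\Lambda\tau/2$. By Lemma~\ref{lem:local} it has $x_+\ge\tau/2$, and so $s_+\le\Lambda$. Since $y_\star=1-s_+-(r_d)_+$, the coordinate $y_\star$ increases by at least $2\Lambda-2\bar\zeta\ge\Lambda$ from iterate $k_0$ to the last one.
\end{proof}

Set $\nu=2$ for a fixed-basis method and $\nu=1$ for a general one. Define
\[
E_k=\spn\big\{(y_i^k)_{i\le d},\ (1/x_{a_i}^k)_{i\le d}\big\}\subseteq\R^d .
\]
This subspace is known before the readouts of iteration $k$ are taken.

\begin{lemma}\label{lem:slab}
For $k\ge k_0$, we have $\dist\big((p_i^k)_{i\le d},E_k\big)\le24\sqrt d\,\bar\zeta^{\,\nu}$.
\end{lemma}
\begin{proof}
Fix $i\le d$ and put $j=a_i$. At both ends of the step, $y_i=-s_j-(r_d)_j$, so $|y_i|\le3\bar\zeta$. Thus $|p_i^k|\le6\bar\zeta$, which settles the case $\nu=1$. For a fixed-basis method, $j\in\bar B$, and \eqref{eq:fb} gives
\[
p_i^k=-\alpha y_i^k-\frac{\alpha\beta\mu^k}{x_j^k}+\frac{s_j^k}{x_j^k}\,(x_j^{k+1}-x_j^k).
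\]
As $i$ varies, the first two terms form a vector of $E_k$. By Lemma~\ref{lem:local}(i), the last term is at most $4\bar\zeta\cdot6\bar\zeta$ in absolute value.
\end{proof}

\subsection{Readout Analysis}
A lower bound on the typical error of a QTA would not suffice here, because a method could wait for an unusually accurate readout. We bound the probability of such a readout by counting dimensions. The idea is adapted from Farhi et al.\ \cite{FGGS} and the polynomial method \cite{BBCMW}.

\begin{lemma}\label{lem:angle}
Let $N\ge4$. Suppose an isotropic QTA with budget $T\ge N$ reads $u$, and let $\phi$ be the angle between $u$ and the readout. Then $\E[1/\sin\phi]\le23\,T/N$.
\end{lemma}
\begin{proof}
The law of $\phi$ depends neither on $u$ nor on the preparation. We may therefore draw $u$ uniformly from the sphere and use the preparation \eqref{eq:refl}. Purify all randomness of the QTA and defer its measurements. Since $V_u$ is quadratic in $u$, the final state $\psi(u)$ is a vector-valued polynomial of degree at most $2T$. On the sphere we can substitute $u_N^2=1-\sum_{i<N}u_i^2$. So all the states $\psi(u)$ lie in one subspace of dimension at most
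\[
\mathcal D=2\binom{2T+N-1}{N-1}\le2\Big(\frac{9T}{N-1}\Big)^{N-1}.
\]
Let $\Pi$ be the projector onto this subspace, and let $\mathcal M$ be the final measurement. For every $u$ and every measurable set $\mathcal S$ of readouts,
\[
\langle\psi(u)|\mathcal M(\mathcal S)|\psi(u)\rangle\le\operatorname{tr}\big(\Pi\mathcal M(\mathcal S)\big)=:\pi(\mathcal S).
\]
The measure $\pi$ does not depend on $u$, and its total mass is at most $\mathcal D$.

For fixed $v$ and uniform $u$, the sine of their angle has density proportional to $t^{N-2}(1-t^2)^{-1/2}$ on $[0,1]$. The second factor is increasing, so this sine is at most $t$ with probability at most $t^{N-1}$. Fubini's theorem now gives $\Pr[\sin\phi\le t]\le\mathcal Dt^{N-1}$. Hence
\[
\E\frac1{\sin\phi}\le\int_0^\infty\min\{1,\mathcal Dt^{-(N-1)}\}\,dt=\frac{N-1}{N-2}\,\mathcal D^{1/(N-1)}\le\frac{2^{1/3}\cdot9T}{N-2}\le\frac{23\,T}N.\qedhere
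\]
\end{proof}

\begin{lemma}\label{lem:dist}
In the setting of Lemma~\ref{lem:angle}, let $G\subseteq\R^N$ be a fixed subspace of codimension at least $q\ge4$. Then the readout $v$ satisfies
\[
\E\frac1{\dist(v,G)}\le\frac{23\,T}{\sqrt{N(q-3)}}.
\]
\end{lemma}
\begin{proof}
By isotropy, $v=u\cos\phi+\hat v\sin\phi$, where $\hat v$ is uniform on the unit sphere of $u^\perp$ and independent of $\phi$. Let $\Pi$ project onto a $(q-1)$-dimensional subspace orthogonal to both $G$ and $u$. Then $\dist(v,G)\ge\|\Pi\hat v\|\sin\phi$.

A standard Gaussian vector in dimension $j\ge3$ has expected inverse squared norm $1/(j-2)$, and its norm is independent of its direction. Applying this with $j=N-1$ and $j=q-1$ gives $\E\|\Pi\hat v\|^{-2}=(N-3)/(q-3)$. The claim follows from independence, Jensen's inequality and Lemma~\ref{lem:angle}.
\end{proof}

We now pass from a single readout to a whole run.

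\begin{lemma}\label{lem:master}
Consider an $R$-readout method. Suppose that, before the readouts of iteration $k$, it is determined whether $k$ belongs to a set $\mathcal K$. For $k\in\mathcal K$, suppose that a subspace $G_k\subseteq\R^N$ of codimension at least $q\ge R+3$ is determined at the same time. If
\[
\sum_{k\in\mathcal K,\ w^k\ne0}\frac{\|w^k\|}{\dist(w^k,G_k)}\ge\Phi
\]
with probability at least $1/2$, then the expected number of calls in the iterations of $\mathcal K$ is at least $\frac1{46}\sqrt{N(q-R-2)}\;\Phi^{1/R}$.
\end{lemma}
\begin{proof}
Let $v_{k1},v_{k2},\dots$ be the readouts of iteration $k\in\mathcal K$, with budgets $T_{kj}$. Put
\[
\rho_{kj}=\dist\big(v_{kj},\,G_k+\spn\{v_{k1},\dots,v_{k,j-1}\}\big)\le1.
\]
The subspace here is known before $v_{kj}$ is read, and its codimension is at least $q-R+1$. Apply Lemma~\ref{lem:dist} conditionally on the past and sum over all readouts. By monotone convergence,
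\begin{equation}\label{eq:sum}
\E\sum_{k,j}\frac1{\rho_{kj}}\le\frac{23}{\sqrt{N(q-R-2)}}\;\E\sum_{k,j}T_{kj}.
\end{equation}
Each $\rho_{kj}$ is almost surely positive. For $w^k\neq0$, Lemma~\ref{lem:span} gives
\[
\frac{\|w^k\|}{\dist(w^k,G_k)}\le\prod_j\frac1{\rho_{kj}}\le\Big(\sum_j\frac1{\rho_{kj}}\Big)^R.
\]
Summing over $k$ shows that $(\sum_{k,j}1/\rho_{kj})^R\ge\Phi$ with probability at least $1/2$. So the left side of \eqref{eq:sum} is at least $\Phi^{1/R}/2$.
\end{proof}

\subsection{Solving \eqref{NS} with QLSAs \& QTAs}
We first bound the cost of one call from below, using the hybrid argument of \cite{BBBV}.

\begin{lemma}\label{lem:solver}
For $\LO$, let $z\in\cN$ satisfy $\epsilon/n\le\mu\le\bar\mu$. Every black-box solver at $(x,s)$ has cost $\Omega(1/(n^{11}\epsilon))$.
\end{lemma}
\begin{proof}
Let $\xi=12e_f-e_{\bar f}$, so that $A\xi=0$. Put $\chi=e_\star^TM^{-1}e_\star$ and $\lambda=\chi\,\xi^TD\xi$. By Lemma~\ref{lem:local}(iii),
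\[
\gamma_1\mu/169\le D_{jj}\le625n^2\mu/\gamma_1\qquad(j=f,\bar f).
\]
In particular, $\|D\xi\|=\cO(n^5\epsilon)$, which is at most $1$ when $c_0$ is small.

Let $\bar y$ equal $1$ on row $\star$, $L^{-T}e_\ell$ on the rows of $L$, and $0$ elsewhere. Then $A^T\bar y=e_+-e_-$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:local}(ii) give
\[
\frac1\chi\le\bar y^TM\bar y=\frac{x_+}{s_+}+\frac{x_-}{s_-}\le\frac{2(\tau+4n\mu)^2}{\gamma_1\mu}.
\]
Since $\tau/\mu=\cO(n^3)$, we obtain $\lambda=\Omega(n^{-6})$. Define
\[
t=\max\{1,150/\lambda\},\qquad A'=A+t\,e_\star(D\xi)^T .
\]
Then $\|A'-A\|=\cO(n^{11}\epsilon)$. For small $c_0$, this is at most $1/4\le\sigma_m(A)/2$. Because $A\xi=0$,
\[
A'D^{-1}A'^T=M+t^2(\xi^TD\xi)\,e_\star e_\star^T .
\]

For $h=(e_\star,0,0)$, the solution of \eqref{NS} is $\Delta y=M^{-1}e_\star$, $\Delta s=-A^T\Delta y$, $\Delta x=-D^{-1}\Delta s$. With $A'$ in place of $A$, it becomes
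\[
(\Delta x+t\chi\xi,\ \Delta y,\ \Delta s-t\chi D\xi)\,/\,(1+t^2\lambda).
\]
Let $o$ and $o'$ be the restrictions of these two solutions to the output coordinates. As $\|o\|\ge\Delta y_\star=\chi$, we have
\[
\|o'\|\le\frac{1+14t}{1+t^2\lambda}\,\|o\|\le\frac{\|o\|}{10}.
\]
For $h=(e_1,0,0)$, the two matrices give the same solution. Its restriction $o_1$ is nonzero, and its support is disjoint from those of $o$ and $o'$.

Now take $h=(e_\star+(\|o\|/\|o_1\|)e_1,0,0)$. The component of the normalized target orthogonal to $o_1$ has norm $1/\sqrt2$ for $A$, and at most $1/10$ for $A'$. The two outputs of the solver are therefore at distance at least $0.4$.

For $Z=A/\alpha_A$ and $Z=A'/\alpha_A$, use the block-encoding
\[
\begin{bmatrix}Z&(I-ZZ^T)^{1/2}\\(I-Z^TZ)^{1/2}&-Z^T\end{bmatrix}.
\]
In both cases $\|Z\|\le3/4$. The square root is $1$-Lipschitz in spectral norm on matrices $\succeq I/4$, so these unitaries differ by at most $3\|A'-A\|/\alpha_A$. Replacing the queries one at a time gives $3Q\|A'-A\|/\alpha_A\ge0.4$. Since $\alpha_A\ge1$, the claim follows.
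\end{proof}

We turn to upper bounds for an arbitrary LO problem. For $z\in\cN$ with $\mu>0$, let
\[
\Gamma=\max\{n,\ \gamma_2,\ \|(x,s)\|_\infty,\ \|A\|_F,\ \|A_B^{-1}\|\}.
\]
Then $1/\sigma_m(A)\le\Gamma$, $\mu\le\Gamma^2$ and $\|D^{\pm1/2}\|\le\Gamma/\sqrt{\gamma_1\mu}$. Unreduced Newton systems are known to be better conditioned than the normal equations \cite{GMO,MFWT}. We need the following form of this fact.

\begin{lemma}\label{lem:inverse}
For any $h$, the solution of \eqref{NS} satisfies
\[
\|D^{1/2}\Delta x\|,\ \|D^{-1/2}\Delta s\|\le\frac{6\Gamma^2\|h\|}{\sqrt{\gamma_1\mu}},\qquad\|\Delta z\|\le\frac{15\Gamma^4\|h\|}{\gamma_1\mu}.
\]
The Newton direction has $\|h\|\le3\Gamma\mu$, and hence norm at most $\theta_0:=45\Gamma^5/\gamma_1$.
\end{lemma}
\begin{proof}
Write $h=(h_p,h_d,h_c)$ and $x_p=A^T(AA^T)^{-1}h_p$. Then
\[
D^{1/2}(\Delta x-x_p)+D^{-1/2}(\Delta s-h_d)=(XS)^{-1/2}(h_c-Sx_p-Xh_d).
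\]
The terms on the left are orthogonal, since $A(\Delta x-x_p)=0$ and $\Delta s-h_d=-A^T\Delta y$. So each has norm at most $3\Gamma^2\|h\|/\sqrt{\gamma_1\mu}$. The same bound holds for $D^{1/2}x_p$ and $D^{-1/2}h_d$, which proves the first claim. Undoing the scaling bounds $\|\Delta x\|$ and $\|\Delta s\|$ by $6\Gamma^3\|h\|/(\gamma_1\mu)$, and $\|\Delta y\|$ by $3\Gamma^4\|h\|/(\gamma_1\mu)$. Finally, $\|r_c\|\le2n\mu$ and $\|(r_p,r_d)\|\le\gamma_2\mu$.
\end{proof}

Algorithm~\ref{alg} applies iterative refinement to \eqref{NS}, as is done for quantum solvers in \cite{MWACT,Rev}. One extra coordinate of known value reveals the length and sign of each correction. A similar augmentation appears in \cite{Dal}.

\begin{algorithm}[ht]
\caption{One iteration with $R$ readouts and $\nu\in\{1,2\}$}\label{alg}
\begin{algorithmic}[1]
\State $h\gets(r_p,r_d,r_c)$, \ $\tilde z=(\tilde x,\tilde y,\tilde s)\gets0$, \ $\theta\gets\theta_0$
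\State $\iota\gets\eta\gamma_1\mu^\nu/(3\Gamma^6)$, \ $\delta\gets\frac1{10}(\iota/\theta_0)^{1/R}$
\For{$j=1,\dots,R$}
\State read the unit vector along $\diag(K,1)^{-1}(h-K\tilde z,\ \theta)$ to accuracy $\delta$
\State write the readout as $(v',v_N)$ with $v_N\in\R$
\State $\tilde z\gets\tilde z+\theta v'/v_N$, \ $\theta\gets4\delta\theta$
\EndFor
\State $\Delta y\gets\tilde y$, and compute $\Delta s$ by \eqref{eq:feas}
\State if $\nu=2$, compute $\Delta x_{\bar B}$ by \eqref{eq:elim}; otherwise set $\Delta x_{\bar B}\gets\tilde x_{\bar B}$
\State compute $\Delta x_B$ by \eqref{eq:feas} and perform the line search
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:accept}
If all readouts in Algorithm~\ref{alg} have accuracy $\delta$, then its direction is acceptable.
\end{lemma}
\begin{proof}
We show that the loop preserves $\|K^{-1}h-\tilde z\|\le\theta$, which holds initially by Lemma~\ref{lem:inverse}. The vector $u=(u',u_N)$ being read is proportional to $(K^{-1}h-\tilde z,\theta)$. Hence $\|u'\|\le u_N$ and $u_N\ge1/\sqrt2$. Since $\delta\le1/10$, we have $v_N\ge0.6$, and
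\[
\Big\|\frac{v'}{v_N}-\frac{u'}{u_N}\Big\|\le\frac{\|v'-u'\|+|v_N-u_N|}{v_N}\le4\delta .
\]
So the invariant is preserved, and the final error is at most $(4\delta)^R\theta_0\le\iota$.

Compare the computed direction with the exact one. The error in $\Delta s$ is at most $\Gamma\iota$. The error in $\Delta x_{\bar B}$ is at most $\iota$ if $\nu=1$, and at most $\Gamma^3\iota/(\gamma_1\mu)$ if $\nu=2$. The error in $\Delta x$ is at most $1+\Gamma^2$ times that in $\Delta x_{\bar B}$. In both cases, the third block of \eqref{NS} has residual at most $3\Gamma^6\iota/(\gamma_1\mu^{\nu-1})=\eta\mu$.
\end{proof}

\subsection{Worst-case Complexity}
We can now state the main lower bound.

\begin{theorem}\label{thm:lower}
Let $d\ge16$ and $\epsilon$ satisfy \eqref{eq:range}, and let $R\le d/2$ and $\gamma_2\le n$. Suppose an $R$-readout method for $\LO$ starts with $\mu^0\ge1$ and terminates with probability at least $1/2$. Then its expected number of calls is
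\begin{equation}\label{eq:lower}
\Omega\left(n\Big(\frac1{\bar\kappa\,n^{10}\,\epsilon^{\nu}}\Big)^{1/R}\right),
\end{equation}
where $\nu=2$ for a fixed-basis method and $\nu=1$ in general. If every call runs a black-box solver at the current iterate, then the expected number of queries is at least \eqref{eq:lower} times $\Omega(1/(n^{11}\epsilon))$.
\end{theorem}
\begin{proof}
Let $\mathcal K$ consist of the iterations with $\mu^k\le\bar\mu$. Let $W_k'$ be the first $d$ rows of $W_k$, and put $G_k=\{w:W_k'w\in E_k\}$. The matrix $W_k'$ has rank $d$, so $G_k$ has codimension at least $d-2$. Moreover,
\begin{equation}\label{eq:decode}
\dist(w^k,G_k)\le\frac{\dist(W_k'w^k,E_k)}{\sigma_d(W_k')},\qquad\|w^k\|\ge\frac{\|p^k\|}{\|W_k\|},\qquad\frac{\|W_k\|}{\sigma_d(W_k')}\le\bar\kappa .
\end{equation}
On every terminating run, Lemmas~\ref{lem:travel} and~\ref{lem:slab} give
\[
\sum_{k\ge k_0,\ w^k\ne0}\frac{\|w^k\|}{\dist(w^k,G_k)}\ge\frac{\Lambda}{24\,\bar\kappa\sqrt d\,\bar\zeta^{\,\nu}}=\Omega\Big(\frac1{\bar\kappa\,n^{10}\epsilon^\nu}\Big).
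\]
Apply Lemma~\ref{lem:master} with $q=d-2$. Since $N\ge2d$ and $q-R-2\ge d/4$, we obtain \eqref{eq:lower} for the calls in the iterations of $\mathcal K$ alone. These iterations have $\epsilon/n\le\mu^k\le\bar\mu$, so Lemma~\ref{lem:solver} applies to each of those calls.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:par}, and repeat Algorithm~\ref{alg} from a point of $\cN$, using the isotropic version of the QTA of \cite{vACGN}. This is an $R$-readout method with $\bar\kappa=1$, and it is fixed-basis if $\nu=2$. Suppose $\Gamma\le\bar\Gamma$ throughout the run. With probability at least $1/2$, the method terminates after
\[
\tilde\cO\big(\poly(\bar\Gamma)\,R\,\epsilon^{-\nu/R}\big)
\]
calls to black-box solvers, each of cost $\tilde\cO(\poly(\bar\Gamma)/\epsilon)$.
\end{theorem}
\begin{proof}
Take $N=2n+m+1$, and let $W_k$ select the $y$-coordinates. Then Definition~\ref{def:method} is satisfied. Give each readout of iteration $k$ failure probability $1/(4R(k+1)^2)$. With probability at least $1/2$, all readouts are accurate, and all directions are then acceptable by Lemma~\ref{lem:accept}. By Lemma~\ref{lem:step}, the method terminates within $\tilde\cO(\poly(\bar\Gamma))$ iterations.

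Before termination, $\mu>\epsilon/\gamma_2$. So an iteration makes $\tilde\cO(RN/\delta)=\tilde\cO(\poly(\bar\Gamma)R\epsilon^{-\nu/R})$ calls. A block-encoding of $\diag(K,1)$ with normalization $\cO(\Gamma)$ uses $\cO(1)$ queries to that of $A$ \cite{GSLW}. By Lemma~\ref{lem:inverse}, its inverse has norm $\cO(\Gamma^4/\mu)$. The proof of that bound uses $A$ only through $\sigma_m(A)$, so it also holds for the matrices $A'$ of Definition~\ref{def:solver}. The QLSA of \cite{CGJ} is therefore a black-box solver of the stated cost.
\end{proof}

\begin{corollary}\label{cor}
Assume \eqref{eq:par}. Let $\epsilon$ be sufficiently small, $d=\lceil\log_2(1/\epsilon)\rceil$ and $R\le d/2$, and let $\bar\kappa$ be polylogarithmic in $1/\epsilon$. Consider $R$-readout methods that solve $\LO$ from the standard start with probability at least $1/2$. Their optimal expected number of calls is $\tilde\Theta(\epsilon^{-\nu/R})$. With black-box solvers, their optimal expected number of queries is $\tilde\Theta(\epsilon^{-1-\nu/R})$. Here $\nu=2$ for fixed-basis methods and $\nu=1$ for general ones.
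\end{corollary}
\begin{proof}
Condition \eqref{eq:range} holds and $n=\cO(\log(1/\epsilon))$. Lemma~\ref{lem:data} gives $\gamma_2\le n$, and $\bar\Gamma=\cO(n)$ for Algorithm~\ref{alg}. Apply Theorems~\ref{thm:lower} and~\ref{thm:upper}, abandoning the run in the latter if it exceeds its budget.
\end{proof}

For $R=1$ and a fixed basis, the optimal query exponent is thus $3$. Part of the gap to $6$ comes from the accuracy prescribed in \cite{WYT}, which is of order $\mu^4$ in their analysis. Their method rescales the readout to minimize $\|D_B^{1/2}A_B^{-1}M(\tilde y-\Delta y)\|$, where $\Delta y$ is the exact direction and $D_B$ is the block of $D$ on $B$. This residual must be at most $\eta\sqrt{\mu/n}$. Since $\|\Delta y\|\le\theta_0$, accuracy $\delta$ gives a residual of at most $\poly(\Gamma)\mu^{-3/2}\delta$. So $\delta=\mu^2/\poly(\Gamma)$ already suffices. With this change, their method makes an optimal number of calls on these problems, up to polylogarithmic factors.

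Theorem~\ref{thm:lower} also limits right preconditioning. The ideal symmetric preconditioner $W_k=M^{-1/2}$ has $\kappa(W_k)=\tilde\cO(1/\epsilon)$ on the problems of Corollary~\ref{cor}, along the runs of Lemma~\ref{lem:data}. A fixed-basis method that uses it still makes $\tilde\Omega(\epsilon^{-1/R})$ calls. The method of \cite{MFT} uses $W_k=A_B^{-T}D_B^{1/2}$. Our proof needs only the last ratio in \eqref{eq:decode}, and only for $k\in\mathcal K$. For this $W_k$, Lemma~\ref{lem:local} gives $\|W_k\|\le6/\sqrt{\gamma_1\mu}$ and $\sigma_d(W_k')\ge1/\sqrt{4n\mu}$. The ratio is $\cO(\sqrt n)$, so the full bound $\tilde\Omega(\epsilon^{-2/R})$ applies to that formulation too.

Finally, in the setting of Corollary~\ref{cor}, a polylogarithmic number of calls requires
\[
R=\Omega\big(\log(1/\epsilon)/\log\log(1/\epsilon)\big).
\]
Additional IPM iterations therefore cannot replace refinement inside an iteration.

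\subsection{Complexity on a Fixed Nondegenerate Problem}
The problem $\LO$ depends on $\epsilon$. The extra power of $1/\epsilon$ caused by a fixed basis also appears on fixed problems.

\begin{theorem}\label{thm:fixed}
Let $z^*$ be optimal. Suppose there is a basis $P$ with $x_P^*>0$, $s_j^*>0$ for $j\notin P$, and $|P\setminus B|\ge R+6$. There are constants $C,\mu_*>0$ such that the following holds for $\epsilon\le\mu_*/C$. All constants may depend on the problem, $B$ and $\gamma_2$.
\begin{enumerate}
\item[(i)] Suppose a fixed-basis $R$-readout method starts with $r_d^0=0$ and $\mu^0>C\epsilon$, and terminates with probability at least $1/2$. Then it makes $\Omega((\bar\kappa\epsilon)^{-1/R})$ calls in expectation.
\item[(ii)] Assume \eqref{eq:par}. From any point of $\cN$ with $\mu^0\le\mu_*$, a fixed-basis method with $\bar\kappa=1$ succeeds with probability at least $1/2$ using $\tilde\cO(\epsilon^{-1/R})$ calls. A general $1$-readout method needs only $\tilde\cO(1)$ calls.
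\end{enumerate}
\end{theorem}
\begin{proof}
For $z\in\cN$, we have
\[
n\mu-x^Ts^*-s^Tx^*=(x-x^*)^T(s-s^*)=r_p^T(y-y^*)-r_d^T(x-x^*).
\]
So $s_P$ and the entries $x_j$ with $j\notin P$ are $\cO(\mu+\mu\|z-z^*\|)$. The vector $z-z^*$ is a linear function of these entries and the residuals. Hence $\|z-z^*\|=\cO(\mu)$ whenever $\mu\le\mu_*$, for a small enough $\mu_*$. Put $J=P\setminus B$. After decreasing $\mu_*$, we also have $x_j=\Theta(1)$ and $s_j=\Theta(\mu)$ for $j\in J$ at such points.

(i) By \eqref{eq:fb}, all iterates have $r_d=0$. For $j\in J$,
\begin{equation}\label{eq:fixed}
(A^Tp^k)_j=s_j^k-s_j^{k+1}=\alpha s_j^k-\frac{\alpha\beta\mu^k}{x_j^k}+\frac{s_j^k}{x_j^k}(x_j^*-x_j^k)+\frac{s_j^k}{x_j^k}(x_j^{k+1}-x_j^*).
\end{equation}
Let $F_k\subseteq\R^J$ be spanned by the three vectors with entries $s_j^k$, $1/x_j^k$ and $s_j^k(x_j^*-x_j^k)/x_j^k$.

On a terminating run, let $k_1$ be the last index with $\mu^{k_1}>C\epsilon$, and put $\mu'=\min\{\mu^{k_1},\mu_*\}\ge C\epsilon$. From $z^{k_1}$ on, the path contains a point with duality measure $\mu'$, where $s_j=\Omega(\mu')$. It ends with $s_j=\cO(\epsilon)$. For $C$ large enough, this gives $\sum_{k\ge k_1}\|p^k\|=\Omega(\mu')$.

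We claim that $\dist(A_J^Tp^k,F_k)=\cO(\mu'\epsilon)$ for $k\ge k_1$. Note that $\mu^{k+1}\le C\epsilon$. If $\mu^k\le\mu_*$, then $\mu^k\le\mu'$, and the last term of \eqref{eq:fixed} is $\cO(\mu'\epsilon)$. Otherwise $\mu'=\mu_*$ is a constant, and the claim follows from $s_J^k\in F_k$ and $s_J^{k+1}=\cO(\epsilon)$.

The columns of $A_J$ are independent. So $G_k=\{w:A_J^TW_kw\in F_k\}$ has codimension at least $|J|-3\ge R+3$. As in \eqref{eq:decode}, the sum in Lemma~\ref{lem:master}, taken over all iterations, is $\Omega(1/(\bar\kappa\epsilon))$. That lemma proves (i).

(ii) The matrix $K$ is nonsingular at $z^*$. Indeed, $K\Delta z=0$ forces $\Delta s_P=0$ and $\Delta x_j=0$ for $j\notin P$, and then $\Delta z=0$. For small $\mu_*$, the Newton direction therefore has norm $\cO(\mu)$, and $\Gamma=\cO(1)$. Run Algorithm~\ref{alg} with $\theta_0$ equal to a sufficiently large multiple of $\mu$. Then $1/\delta=\cO(\mu^{-(\nu-1)/R})$, and the proof of Theorem~\ref{thm:upper} gives both bounds.
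\end{proof}

\section{Conclusion}
For the methods of Definition~\ref{def:method} with polylogarithmic $\bar\kappa$, the optimal accuracy exponent in the number of solver calls is $1/R$ in general and $2/R$ with a fixed basis. A black-box solver adds exactly one to the exponent. In the setting of \cite{WYT}, the best possible exponent is therefore $3$, and even a solver of unit cost would leave the exponent $2$.

These are lower bounds for a class of methods, and they do not bound the complexity of LO itself. The class excludes methods that compute the dual step classically, that reuse readouts from earlier iterations, that leave the neighborhood by restarting, or that do not read solution states, such as \cite{ApG}. The exponent $2/R$ does not apply when the basis is updated during the run. We have not optimized the powers of $n$. It remains open how much can be saved by keeping a limited number of old readouts.

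\appendix
\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:span}
Let $G\subseteq\R^N$ be a subspace, and let $v_1,\dots,v_r$ be unit vectors. Put $\rho_j=\dist(v_j,G+\spn\{v_1,\dots,v_{j-1}\})$. Then every $w\in\spn\{v_1,\dots,v_r\}$ satisfies $\dist(w,G)\ge\|w\|\prod_j\rho_j$.
\end{lemma}
\begin{proof}
We may assume that all $\rho_j$ are positive, so the $v_j$ are independent. Write $V=[v_1\ \cdots\ v_r]=UZ$, where $U$ has orthonormal columns and $Z$ is square. Hadamard's inequality gives $|\det Z|\le1$. Let $\Pi$ project onto $G^\perp$. Gram--Schmidt orthogonalization of the columns of $\Pi V$ gives
\[
\prod_j\rho_j=\det(V^T\Pi V)^{1/2}=|\det Z|\prod_{i=1}^r\sigma_i(\Pi U)\le\sigma_r(\Pi U),
\]
because every $\sigma_i(\Pi U)$ is at most $1$. Finally, $\|\Pi w\|\ge\sigma_r(\Pi U)\|w\|$.
\end{proof}

The last lemma is the usual step length estimate for infeasible IPMs; see \cite[Chapter 6]{Wri}. We include the proof of the version that we use.

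\begin{lemma}\label{lem:step}
Under \eqref{eq:par}, the line search along an acceptable direction multiplies $\mu$ by at most $1-\Omega(\Gamma^{-6})$.
\end{lemma}
\begin{proof}
The direction solves \eqref{NS} for a right-hand side of norm at most $4\Gamma\mu$. By Lemma~\ref{lem:inverse}, $|\Delta x_i\Delta s_i|\le576\Gamma^6\mu/\gamma_1$. Fix $\eta'>\eta$ that also satisfies \eqref{eq:par}. For $0\le\alpha\le(\eta'-\eta)\gamma_1/(576\Gamma^6)$, we have
\[
(x_i+\alpha\Delta x_i)(s_i+\alpha\Delta s_i)=(1-\alpha)x_is_i+\alpha t_i\mu,\qquad|t_i-\beta_1|\le\eta'.
\]
The new duality measure $\mu(\alpha)$ thus lies between $(1-\alpha)\mu$ and $(1-\alpha+\alpha\beta_2)\mu$. Since $\beta_1-\eta'\ge\gamma_1(\beta_1+\eta')$, each product is at least $\gamma_1\mu(\alpha)>0$. By continuity, the variables stay positive. The residual norm is at most $(1-\alpha)\gamma_2\mu\le\gamma_2\mu(\alpha)$. The line search therefore takes a step of length $\Omega(\Gamma^{-6})$, and its decrease condition gives the claim.
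\end{proof}

\end{document}
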